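# The Exact Privacy Loss of Differentially Private SGD with Selective Update and Release

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSUR (Fu et al., VLDB 2024) tests each noisy gradient step on a validation batch and retries until a step passes. Its privacy theorem charges two sampled Gaussian mechanisms per accepted step and nothing for rejected steps. Huang and Xie recently found a gap in that argument, which leaves open how private the algorithm is.

This paper answers the question exactly. We determine the worst-case Rényi privacy of DPSUR at every order, and its worst-case $\delta$ at every $\epsilon$, for any sampling rates, noise levels, threshold and number of updates. The bounds are tight already for the final model in dimension three. If $\kappa$ is the ratio of the largest to the smallest acceptance probability, then in long runs with large noise, selection multiplies the training cost by exactly $\Lambda(\kappa)\sim2\ln\kappa$. Paying for every trial costs a factor above $\kappa$, and inflating a small sampling rate costs $\kappa^2$. Our results show that the originally stated guarantee is false, and they replace it with the best possible one. We also obtain the exact Rényi privacy when the numbers of rejections are revealed.

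## 1 Introduction

Trained models can expose the records they were trained on. The standard defense is differentially private stochastic gradient descent (DPSGD) [1], whose noise often produces steps that increase the loss. Fu et al. [2] proposed DPSUR, which discards such steps by a noisy validation test. Their main privacy result [2, Theorem 5.6] states that an accepted step costs one sampled Gaussian mechanism for training and one for validation.

The proof treats selection as post-processing. However, retrying until acceptance conditions the output on an event, and this has three effects.

1. **Sampling.** A record's chance of being in an accepted batch differs from the sampling rate. Huang and Xie [3] identified and bounded this effect.
2. **Noise.** Accepted noise is no longer Gaussian. The test may favor the most revealing candidates.
3. **Correlation.** Training and validation leak through the same output, and the two leaks can reinforce each other.

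We account for all three without slack. The key observation is that the loss function and the other records affect selection only through a pair of acceptance probabilities. This pair lies in a parallelogram, and the worst case uses only its four corners. Our contributions are as follows.

- We give the exact Rényi privacy and the exact $(\epsilon,\delta)$ curve of DPSUR (Theorem 5.1). The Rényi formula involves one Gaussian integral in one variable and two scalar parameters.
- We find the Gaussian limit of long runs and the sharp cost $\Lambda(\kappa)$ of selection (Theorem 5.2 and Corollary 5.3).
- We give the exact Rényi privacy against an adversary who also counts rejections, a threat excluded in [2] (Theorem 5.4).
- We show that the guarantee stated in [2] can understate $\delta$ more than tenfold. Its Rényi form fails even for a linear loss, and it is unnecessarily weak at large orders (Section 6).

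Section 2 fixes notation and Section 3 builds the accountant. Section 4 proves matching upper and lower bounds, from which Section 5 derives the privacy guarantees. Section 6 compares accountants, Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminary Knowledge

### 2.1 Differential Privacy

Neighboring datasets have the form $D$ and $D'=D\cup\{x_1\}$. Let $P$ and $P'$ be the corresponding output laws. All pairs of laws in this paper are mutually absolutely continuous. For convex $f$, write
$$\mathsf D_f(P'\|P)=\mathbb E_P\,f(dP'/dP).$$
By Jensen's inequality, post-processing does not increase $\mathsf D_f$. A mechanism is $(\epsilon,\delta)$-DP exactly when $\mathsf D_f\le\delta$ for all neighbors and for both
$$f_\epsilon^+(y)=(y-e^\epsilon)_+\qquad\text{and}\qquad f_\epsilon^-(y)=(1-e^\epsilon y)_+ .$$

Let $\Phi$ be the standard normal distribution function. For the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$, both divergences equal [4]
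$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

### 2.2 Rényi Differential Privacy

For $\alpha>1$, a mechanism is $(\alpha,R)$-RDP [5] when $\mathbb E_P(dP'/dP)^\lambda\le e^{(\alpha-1)R}$ for all neighbors and both $\lambda\in\{\alpha,1-\alpha\}$.

The sampled Gaussian mechanism with rate $q$ and noise multiplier $\sigma_t$ has likelihood ratio
$$X=1-q+q\exp\!\Big(\frac Z{\sigma_t}-\frac1{2\sigma_t^2}\Big),\qquad Z\sim\mathcal N(0,1).$$
All positive and negative moments of $X$ are finite, and $\mathbb EX^{1-\alpha}\le\mathbb EX^\alpha$ [6].

### 2.3 Deep Learning with Selective Update and Release

A *trial* of DPSUR from the current model $w$ has three steps.

- **Step 1.** Poisson-sample a batch $\mathcal B_t$ at rate $q\in(0,1]$. With $\bar g(x)$ the gradient of the loss $\mathcal L(w,x)$ clipped to norm $C_t$, form
$$w_{new}=w-\frac\eta b\Big(\sum_{x\in\mathcal B_t}\bar g(x)+\mathcal N(0,\sigma_t^2C_t^2I)\Big).$$
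- **Step 2.** Independently Poisson-sample $\mathcal B_v$ at rate $r\in(0,1]$. Let $\Delta E$ be the mean of $\mathcal L(w_{new},x)-\mathcal L(w,x)$ over $\mathcal B_v$, or $0$ if the batch is empty.
- **Step 3.** Clip $\Delta E$ to $[-C_v,C_v]$ and add $\mathcal N(0,4C_v^2\sigma_v^2)$. Accept $w_{new}$ if the result is below $\beta C_v$.

A *round* repeats independent trials until one is accepted. After $T$ rounds the algorithm outputs $w_T$. The rates and the normalizer $b$ are public, as in [2, Section 2.3]. A data-dependent normalizer causes a separate leak, studied in [7].

Given $\Delta E$, the acceptance probability lies between
$$p_0=\Phi\Big(\frac{\beta-1}{2\sigma_v}\Big)\qquad\text{and}\qquad p_1=\Phi\Big(\frac{\beta+1}{2\sigma_v}\Big).$$
It equals $p_0$ if $\Delta E\ge C_v$ and $p_1$ if $\Delta E\le-C_v$. Put $\kappa=p_1/p_0>1$.

An *instance* consists of a dimension, a differentiable loss, an initial model, a normalizer and a neighboring pair. Let $R_T^*(\alpha)$ and $\delta_T^*(\epsilon)$ be the smallest privacy parameters of $w_T$ that are valid for all instances.

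For integer $\alpha$, the analysis in [2] asserts that
$$R_T^*(\alpha)\le R_{train}(\alpha)+R_{valid}(\alpha).\tag{1}$$
Here $R_{train}(\alpha)=\frac T{\alpha-1}\ln\mathbb EX^\alpha$, and $R_{valid}$ is the same expression with $(r,\sigma_v)$ in place of $(q,\sigma_t)$. Theorem 5.6 of [2] then claims $(\epsilon,\delta)$-DP with
$$\epsilon=R_{train}(\alpha)+R_{valid}(\alpha)+\ln\frac{\alpha-1}{\alpha}-\frac{\ln\delta+\ln\alpha}{\alpha-1}.\tag{2}$$

## 3 An Accounting Framework for Selective Release

This section defines an operator that describes one round and shows how to evaluate it.

### 3.1 Overview

Measure acceptance probabilities in units of $p_0$. Suppose a candidate has acceptance probability $a$ when $x_1$ is absent from the validation batch, and $a^+$ when it is present. Its acceptance probabilities under $D$ and $D'$ then form a point of
$$K=\{(a,(1-r)a+ra^+):a,a^+\in[1,\kappa]\}.$$
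The corners of $K$ are $(u_j,v_j)$ with $v_j=u_j(1+r\omega_j)$, where:

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $u_j=a$ | $1$ | $1$ | $\kappa$ | $\kappa$ |
| $a^+$ | $1$ | $\kappa$ | $1$ | $\kappa$ |
| $\omega_j$ | $0$ | $\kappa-1$ | $1/\kappa-1$ | $0$ |

**Definition 3.1 (Rule).** A rule is a $K$-valued random pair $(A,A')$ defined jointly with $Z$ under a probability $\mathbb P$. Put
$$s=\mathbb EA,\qquad s'=\mathbb E[A'X],\qquad dQ=\frac As\,d\mathbb P,\qquad dQ'=\frac{A'X}{s'}\,d\mathbb P,\qquad L=\frac{dQ'}{dQ}.$$

Let $\mathcal F$ be the class of convex $f:(0,\infty)\to[0,\infty)$ with $f(y)\le k(y^k+y^{-k})$ for some $k>0$. Define
$$(\mathcal Sf)(y)=\sup_{\text{rules}}\ \mathbb E_Q\,f(yL).$$
Since $\kappa^{-2}\le L/X\le\kappa^2$ and suprema preserve convexity, $\mathcal S$ maps $\mathcal F$ to itself.

### 3.2 Corner Rules

A *corner rule* has $(A,A')=(u_J,v_J)$ for a random index $J$.

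**Lemma 3.2.** Every rule can be replaced by a corner rule with the same $s,s'$ and no smaller value of $\mathbb E_Qf(yL)$, for all $f\in\mathcal F$ and $y>0$.

*Proof.* Round $a$ and $a^+$ randomly to $\{1,\kappa\}$, preserving their conditional means. This preserves $s$ and $s'$. For fixed $X$, the map
$$(A,A')\mapsto A\,f\Big(\frac{ysX}{s'}\cdot\frac{A'}A\Big)$$
is the perspective of a convex function, so it is convex. Conditional Jensen finishes the proof. ∎

A corner rule is described by the functions $\pi_j(z)=\Pr[J=j\mid Z=z]$. These form a convex, weak\*-compact subset $\Pi$ of $(L^\infty)^4$. For integrable $g_1,\dots,g_4$, the expectation $\mathbb E\,g_J(Z)$ is linear and continuous in $\pi$, and
$$\max_{\pi\in\Pi}\mathbb E\,g_J(Z)=\mathbb E\max_jg_j(Z).\tag{3}$$

### 3.3 Evaluating the Operator

For $c>0$, write $Y_j=c(1+r\omega_j)X$. For $\lambda\notin[0,1]$, let $M_\lambda=\sup_{\text{rules}}\mathbb E_QL^\lambda$.

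**Theorem 3.3.** $M_\lambda$ is the least $M\ge0$ for which some $c>0$ satisfies
$$\mathbb E\max_{1\le j\le4}u_j\Big[Y_j^\lambda-M\big(1+\lambda(Y_j-1)\big)\Big]\le0.\tag{4}$$

*Proof.* By Lemma 3.2 it suffices to consider corner rules. Put
$$n=\mathbb E[A^{1-\lambda}(A'X)^\lambda],\qquad \psi(s,s')=s^{1-\lambda}s'^{\lambda},\qquad \psi_c(s,s')=c^{-\lambda}\big((1-\lambda)s+\lambda cs'\big).$$
Then $\mathbb E_QL^\lambda=n/\psi(s,s')$. The inequality $1+\lambda(t-1)\le t^\lambda$ at $t=cs'/s$ gives $\psi_c\le\psi$. Equality holds when $c=s/s'$, so $\psi_c$ is the tangent plane of $\psi$ at such points. By (3), condition (4) says that
$$n-M\psi_c(s,s')\le0\qquad\text{for all }\pi\in\Pi.\tag{5}$$

If (5) holds, then $n\le M\psi$ for all $\pi$, and hence $M_\lambda\le M$.

Conversely, compactness gives a maximizer $\pi^*$ of $n/\psi$. Let $c$ be its ratio $s/s'$, and fix any $\pi\in\Pi$. Along $(1-\tau)\pi^*+\tau\pi$, the quantity $n-M_\lambda\psi$ is nonpositive and vanishes at $\tau=0$. Its derivative at $0$ is therefore nonpositive. By tangency and linearity, that derivative is the value of $n-M_\lambda\psi_c$ at $\pi$. Thus (5) holds with $M=M_\lambda$. ∎

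In particular, any pair $(M,c)$ satisfying (4) certifies a valid bound. General convex functions need one more parameter.

**Theorem 3.4.** For $f\in\mathcal F$,
$$(\mathcal Sf)(y)=\sup_{c>0}\ \inf\Big\{m\in\mathbb R:\ \inf_{\theta\in\mathbb R}\mathbb E\max_ju_j\big[f(yY_j)-m-\theta(Y_j-1)\big]<0\Big\}.\tag{6}$$

*Proof.* Use (3) to write the expectation as a maximum over $\Pi$. The objective is affine and continuous in each of $\pi$ and $\theta$, and $\Pi$ is compact and convex. The minimax theorem therefore exchanges $\inf_\theta$ and $\max_\pi$.

The coefficient of $\theta$ is $s-cs'$, so only rules in $\Pi_c=\{\pi:s=cs'\}$ give a value above $-\infty$. For these rules $Y_J=L$, and the value is $s(\mathbb E_Qf(yL)-m)$. Hence the infimum over $m$ equals $\max_{\Pi_c}\mathbb E_Qf(yL)$, or $-\infty$ if $\Pi_c$ is empty. The sets $\Pi_c$ cover $\Pi$, so taking the supremum over $c$ gives (6). ∎

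## 4 Selective Release in DPSUR: The Worst Case

We now show that $T$ applications of $\mathcal S$ describe DPSUR exactly. Throughout, $\mathsf D_f$ compares the law under $D'$ with the law under $D$.

### 4.1 An Upper Bound for Every Instance

**Theorem 4.1.** For every instance and $f\in\mathcal F$, the trajectory $(w_1,\dots,w_T)$ has $\mathsf D_f\le(\mathcal S^Tf)(1)$.

*Proof.* Fix the current model $w$, and let $g$ be the clipped gradient of $x_1$. Let $G$ be the clipped gradient sum of a Poisson batch from $D$. Let $\zeta\sim\mathcal N(0,\sigma_t^2(C_t^2I-gg^\top))$, which exists because $\|g\|\le C_t$. Take $G,\zeta,Z$ independent under $\mathbb P$, and set
$$w_{new}=w-\frac\eta b\,(G+\zeta+\sigma_tZg).$$
Under $\mathbb P$ this is a candidate on $D$. Under $X\,d\mathbb P$, the law of $Z$ becomes $(1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma_t,1)$, so it is a candidate on $D'$.

The validation batch is independent of the candidate. The acceptance probabilities under $D$ and $D'$ are therefore $p_0A$ and $p_0A'$, where $(A,A')\in K$ is a function of $w_{new}$. This is a rule.

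Retrying until acceptance reweights the candidate's law by its acceptance probability. So the laws $P_w,P_w'$ of the next model are the laws of $w_{new}$ under $Q,Q'$. Their likelihood ratio is $\mathbb E_Q[L\mid w_{new}]$, and Jensen's inequality gives
$$\mathbb E_{P_w}F\big(y\,dP_w'/dP_w\big)\le(\mathcal SF)(y)\qquad(F\in\mathcal F,\ y>0).\tag{7}$$

Let $\ell_t$ be the likelihood ratio of $(w_1,\dots,w_t)$, with $\ell_0=1$. Apply (7) conditionally on the past, with $y=\ell_{t-1}$. Under $D$ this gives
$$\mathbb E(\mathcal S^{T-t}f)(\ell_t)\le\mathbb E(\mathcal S^{T-t+1}f)(\ell_{t-1}).$$
Chaining these $T$ inequalities proves the theorem. ∎

### 4.2 Matching Instances

**Theorem 4.2.** For $f\in\mathcal F$, there are instances in dimension three with $C^\infty$ losses whose final model $w_T$ has $\mathsf D_f$ arbitrarily close to $(\mathcal S^Tf)(1)$.

The proof uses an intermediate object. Let $U$ be a standard normal independent of $Z$. A *finite rule* partitions $\mathbb R^2$ into finitely many rectangles of positive, possibly infinite, area. These are its *cells*. Each cell is labeled by a corner, and $J$ is the label of the cell containing $(Z,U)$.

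A *plan* of depth $T$ chooses a finite rule in each round, depending on the cells observed earlier. Drawing each round from $Q$, or each round from $Q'$, gives strictly positive laws $\Gamma,\Gamma'$ on a finite set of cell sequences.

*Proof of Theorem 4.2.* By Lemma 4.3 below, some plan has $\mathsf D_f(\Gamma'\|\Gamma)$ at least $(\mathcal S^Tf)(1)$ minus any prescribed error. By Lemma 4.4, a function of $w_T$ has laws arbitrarily close to $\Gamma,\Gamma'$. On a finite set, $\mathsf D_f$ is continuous at strictly positive pairs. Post-processing and Theorem 4.1 complete the proof. ∎

**Lemma 4.3.** For $f\in\mathcal F$ and $y>0$, the supremum of $\mathbb E_\Gamma f(y\Gamma'/\Gamma)$ over plans of depth $T$ is at least $(\mathcal S^Tf)(y)$.

*Proof.* We use induction on $T$. The case $T=0$ is trivial. Put $F=\mathcal S^{T-1}f$, and take any corner rule. Using $U$ for its randomization, we may assume that $J$ is a function of $(Z,U)$.

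Cut the plane along the horizontal and vertical lines with coordinates in $2^{-k}\mathbb Z\cap[-k,k]$. Label each cell by the most probable value of $J$ in it. Call the resulting label $J_k$, and let $X_k$ be the conditional mean of $X$ given the cell.

These partitions are nested and generate the Borel sets. By martingale convergence, $J_k\to J$ and $X_k\to X$ almost surely. By dominated convergence, the normalizers $s_k,s_k'$ converge to $s,s'$. Thus the likelihood ratio of the observed cell,
$$L_k=\frac{s_k}{s_k'}\cdot\frac{v_{J_k}X_k}{u_{J_k}},$$
converges almost surely to $L$. Since $F$ is continuous and nonnegative, Fatou's lemma gives
$$\liminf_k\mathbb E_{Q_k}F(yL_k)\ge\mathbb E_QF(yL).$$

By induction, we can follow each cell with a plan of depth $T-1$ whose value at $yL_k$ is at least $F(yL_k)$ minus any prescribed error. Taking the supremum over corner rules proves the claim. ∎

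The next lemma stores the history of the run in the model. This device was used for DPSGD in [8, 9]. Here the loss must also dictate the validation outcome, both with and without $x_1$.

**Lemma 4.4.** For every plan and $\gamma>0$, there is an instance in dimension three with a $C^\infty$ loss, and a function of $w_T$, whose laws are within total variation $\gamma$ of $\Gamma$ and $\Gamma'$.

*Proof.* **(i) An ideal run.** For corner $j$, put $e_j=-1$ if $a=\kappa$ and $e_j=1$ if $a=1$. Define $e_j^+$ from $a^+$ in the same way.

In a trial, let $I$ and $I^v$ indicate whether $x_1$ is in the training and validation batches. Both are $0$ under $D$. Let $\xi\in\mathbb R^3$ and $\xi^v\in\mathbb R$ be the standardized training and validation noises.

The ideal run keeps a position $z\in\mathbb R^2$, initially $0$. A trial proposes $z+\Delta z$, where $\Delta z=(\xi_1+I/\sigma_t,\ \xi_2)$. Let $j$ be the label of $\Delta z$ under the plan's current rule. The proposal is accepted if
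$$(1-I^v)e_j+I^ve_j^++2\sigma_v\xi^v<\beta.$$
Given $\Delta z$, this has probability $p_0u_j$ under $D$ and $p_0v_j$ under $D'$. The accepted cells therefore have law $\Gamma$ or $\Gamma'$.

**(ii) Tiles.** For an integer $k\ge2$, a *tile* is a closed axis-parallel square of side $(1-1/k)/k$ centered at a point of $k^{-1}\mathbb Z^2\cap[-k,k]^2$. Let $\mathcal E_1$ be the event that, in every trial of the ideal run:

- the proposal lies in the interior of a tile;
- the difference between the tile centers of $z+\Delta z$ and $z$ lies in the same cell as $\Delta z$.

The ideal run does not depend on $k$ and has finitely many trials almost surely. Its proposals have densities, and its increments almost surely avoid cell boundaries. Within any bounded set, the area outside the tiles tends to $0$. Hence $\Pr[\mathcal E_1]\to1$ as $k\to\infty$. Fix $k$ with $\Pr[\mathcal E_1]\ge1-\gamma/2$ under both datasets.

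**(iii) The instance.** A *history* is a sequence $h=(\hat z_0=0,\hat z_1,\dots,\hat z_t)$ of tile centers, with $0\le t\le T$. Feeding its successive differences to the plan gives $t$ cells. Let $j(h)$ be the label of the last cell, chosen arbitrarily if $t=0$. Let $h^-$ be $h$ with its last entry removed.

Give the empty sequence and all histories distinct codes $m(\cdot)\in[0,\eta C_t]$, with $m(\emptyset)=0$. Let $\tau>0$ be less than half the smallest gap between codes.

Let $D$ consist of $N$ copies of a record $x_0$, and take $b=qN$ and $w_0=0$. Define the position of a model by $z(w)=-b\,(w^{(1)},w^{(2)})/(\eta\sigma_tC_t)$. The boxes
$$B_h=\{w:\ z(w)\text{ is in the tile centered at }\hat z_t,\ \ |w^{(3)}-m(h^-)|\le\tau\}$$
are compact, disjoint and finite in number. On $B_h$, set
$$\mathcal L(w,x_0)=e_{j(h)}H3^t+\frac{m(h^-)-m(h)}\eta\,w^{(3)},\qquad \mathcal L(w,x_1)=e^+_{j(h)}H'3^t+C_tw^{(1)}.$$
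Extend both functions smoothly using bump functions with disjoint supports. On the boxes, both gradients have norm at most $C_t$, so clipping has no effect.

Consider a move from $B_{h^-}$ to $B_h$. The linear terms are bounded on the boxes. We can therefore choose $H$ so large that the loss change of $x_0$ always has sign $e_{j(h)}$ and size at least $C_v$. We then choose $H'$ so large that the mean change over any batch containing $x_1$ has sign $e^+_{j(h)}$ and size at least $C_v$.

**(iv) Coupling.** Run DPSUR with the same indicators and noises as the ideal run. From $B_h$, a trial changes $z(w)$ by exactly $\Delta z$. It changes $w^{(3)}$ by $m(h)-m(h^-)$, with an error of at most
$$\eta C_t\Big|\frac{N'}{qN}-1\Big|+\frac{\eta\sigma_tC_t|\xi_3|}{qN},\qquad N'\sim\mathrm{Bin}(N,q).$$

Let $\mathcal E_2$ be the event that, in every trial of the ideal run, this quantity is below $\tau/T$ and the validation batch contains a copy of $x_0$. The law of the number of trials does not depend on $N$. Hence $\Pr[\mathcal E_2]\ge1-\gamma/2$ for large $N$.

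On $\mathcal E_1\cap\mathcal E_2$, argue by induction over trials. The accumulated error in $w^{(3)}$ stays below $\tau$, so each candidate lies in the box of the history extended by the ideal proposal. The clipped value of $\Delta E$ is then $C_v((1-I^v)e_j+I^ve_j^+)$, and DPSUR makes the same decision as the ideal run. The box containing $w_T$ thus identifies all $T$ accepted cells, except with probability at most $\gamma$. ∎

## 5 Privacy Analysis

We first state the guarantee for a fixed number of updates, then find its limit, and finally consider a stronger adversary.

### 5.1 Overall Privacy Analysis of DPSUR

**Theorem 5.1 (Exact privacy loss of DPSUR).** For all parameters, all $T\ge1$, all real $\alpha>1$ and all $\epsilon\ge0$,
$$R_T^*(\alpha)=\frac T{\alpha-1}\ln\max\{M_\alpha,M_{1-\alpha}\},\qquad \delta_T^*(\epsilon)=\max\big\{(\mathcal S^Tf_\epsilon^+)(1),\ (\mathcal S^Tf_\epsilon^-)(1)\big\},$$
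where $M_\lambda$ is given by (4) and $\mathcal S$ by (6). The values are the same if all accepted models are released. They depend on $(\beta,\sigma_v,C_v)$ only through $\kappa$.

*Proof.* By Theorems 4.1 and 4.2, the supremum of $\mathsf D_f$ over instances is $(\mathcal S^Tf)(1)$, both for the trajectory and for the final model. Taking $f=f_\epsilon^\pm$ gives the second formula. For $f(y)=y^\lambda$ we have $\mathcal Sf=M_\lambda f$, which gives the first. ∎

### 5.2 Privacy Analysis of Long Runs

Fix $\kappa$ and let $T\to\infty$ with $r\sqrt T\to\rho\in[0,\infty)$. For a constant $\nu>0$, consider two regimes.

- **(a) Small batches.** Here $\sigma_t$ is fixed and $q\sqrt T\to\nu$. Put $W=\nu(e^{Z/\sigma_t-1/(2\sigma_t^2)}-1)$.
- **(b) Large noise.** Here $\sigma_t\to\infty$ and $q\sqrt T/\sigma_t\to\nu$. Put $W=\nu Z$.

In both regimes, $\sqrt T(X-1)\to W$ in $L^p$ for every finite $p$.

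**Theorem 5.2.** In either regime, $\delta_T^*(\epsilon)\to\delta_\mu(\epsilon)$ for every $\epsilon\ge0$. Here $\mu^2$ is the least $V$ for which some $m\in\mathbb R$ satisfies
$$\mathbb E\max_ju_j\big[(W+\rho\omega_j-m)^2-V\big]\le0.\tag{8}$$
Equivalently, $\mu^2=\max_{\pi\in\Pi}\mathrm{Var}_Q(W+\rho\omega_J)$.

*Proof.* Write $\Xi=W+\rho\omega_J$. By (3), condition (8) says that $\mathbb E_Q(\Xi-m)^2\le V$ for all $\pi$. It therefore implies $\mathrm{Var}_Q\Xi\le V$ for all $\pi$.

Conversely, let $\pi^*$ maximize the variance, and let $m$ and $V$ be the mean and variance of $\Xi$ under it. On $\Pi$,
$$\mathbb E\,u_J[(\Xi-m)^2-V]-\frac{(\mathbb E\,u_J(\Xi-m))^2}{s}=s(\mathrm{Var}_Q\Xi-V)\le0.$$
Both terms on the left vanish at $\pi^*$. Along a segment from $\pi^*$, the first is linear and the second is of second order. So the first is nonpositive on all of $\Pi$, which is (8).

We turn to the limit. For a corner rule,
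$$L=\frac{(1+r\omega_J)X}{\mathbb E_Q[(1+r\omega_J)X]},\qquad\frac{dQ}{d\mathbb P}\le\kappa.$$
Hence $\sqrt T(L-1)\to\Xi-\mathbb E_Q\Xi$ in $L^3(Q)$, uniformly in $\pi$. It follows that
$$\mathbb E_QL=1,\qquad\sup_\pi\mathbb E_Q(L-1)^2=\frac{\mu^2+o(1)}T,\qquad\sup_\pi\mathbb E_Q|L-1|^3=O(T^{-3/2}).\tag{9}$$

Fix $k>0$. Let $f(y)=(k-y)_+$ and
$$F_\tau(y)=\mathbb Ef\big(ye^{\mu\sqrt\tau Z-\mu^2\tau/2}\big).$$
Each $F_\tau$ is convex and is a Gaussian smoothing of a bounded function of $\ln y$. So for $\tau\ge\tau_0>0$ and $0\le i\le4$, the functions $y^iF_\tau^{(i)}(y)$ are uniformly bounded. Moreover, $\partial_\tau F_\tau=\frac12\mu^2y^2F_\tau''$, and $\partial_\tau^2F_\tau$ is uniformly bounded.

Expand $F_\tau(yL)$ to second order in $L-1$. The remainder is $O(|L-1|^3)$ uniformly in $y$ and $\tau\ge\tau_0$. This follows from Taylor's theorem when $L\ge1/2$ and from boundedness when $L<1/2$. Since $F_\tau''\ge0$, (9) gives, with the same uniformity,
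$$\mathcal SF_\tau=F_\tau+\frac{\mu^2}{2T}\,y^2F_\tau''+o(1/T)=F_{\tau+1/T}+o(1/T).$$

The operator $\mathcal S$ does not increase uniform distances, so $\|\mathcal S^TF_{\tau_0}-F_{1+\tau_0}\|_\infty\to0$. Because $f$ is Lipschitz in $\ln y$, both $\|F_{\tau_0}-f\|_\infty$ and $\|F_{1+\tau_0}-F_1\|_\infty$ tend to $0$ with $\tau_0$. Thus $(\mathcal S^Tf)(1)\to F_1(1)$, which is $\mathsf D_f$ for the Gaussian pair with shift $\mu$.

Finally, $f_\epsilon^-=e^\epsilon(e^{-\epsilon}-y)_+$ and $f_\epsilon^+=(e^\epsilon-y)_++y-e^\epsilon$. The operator $\mathcal S$ commutes with positive scaling and with adding affine functions, so the theorem follows. ∎

**Corollary 5.3 (Cost of selection).** Let $\Lambda=\Lambda(\kappa)$ be the unique solution of
$$\Lambda=1+(\kappa-1)\,\mathbb E(Z^2-\Lambda)_+.\tag{10}$$
In regime (b),
$$\nu\sqrt\Lambda\ \le\ \mu\ \le\ \nu\sqrt\Lambda+\frac\rho2\Big(\kappa-\frac1\kappa\Big).$$
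In particular, $\mu^2=\Lambda\nu^2$ when $\rho=0$. Moreover, $1<\Lambda<\kappa$, and $\Lambda\sim2\ln\kappa$ as $\kappa\to\infty$.

*Proof.* The right side of (10) is continuous and decreasing in $\Lambda$. For $\Lambda>0$ it lies strictly between $1$ and $\kappa$. This gives a unique solution in $(1,\kappa)$.

For any random $A\in[1,\kappa]$,
$$\mathbb E[A(Z^2-\Lambda)]\le1-\Lambda+(\kappa-1)\mathbb E(Z^2-\Lambda)_+=0,$$
so $\mathrm{Var}_QZ\le\Lambda$. The rule using corner 4 when $Z^2>\Lambda$ and corner 1 otherwise attains equality, by symmetry. It has $\omega_J=0$, which proves the lower bound on $\mu$.

For any corner rule, $\omega_J$ lies in an interval of length $\kappa-1/\kappa$, so its standard deviation is at most half that length. The triangle inequality for standard deviations proves the upper bound.

As $\kappa\to\infty$, (10) forces $\Lambda\to\infty$. Since $\mathbb E(Z^2-\Lambda)_+=e^{-\Lambda/2+O(\ln\Lambda)}$, we get $\ln\kappa=\Lambda/2+O(\ln\Lambda)$. ∎

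### 5.3 Discussion of Privacy

Fu et al. note that running time may reveal how many trials were rejected, and they exclude this from their threat model. The same method determines the privacy loss in that case.

**Theorem 5.4.** Suppose all accepted models and the number of trials in every round are released. The exact worst-case RDP parameter is
$$\frac T{\alpha-1}\ln\max\{\widetilde M_\alpha,\widetilde M_{1-\alpha}\}.$$
Here $\widetilde M_\lambda$ is the least $M\ge0$, or $\infty$ if there is none, such that for every $c>0$,
$$\mathbb E\max_j\Big[p_0u_j^{1-\lambda}(v_jX)^\lambda+M\psi_c(1-p_0u_j,\ 1-p_0v_jX)\Big]\le M,\tag{11}$$
with $\psi_c$ the linear function from the proof of Theorem 3.3.

*Proof.* Given the current model, the number of trials is independent of the accepted candidate. It is geometric with success probability $p_0s$ under $D$ and $p_0s'$ under $D'$. By the proof of Theorem 4.1, the $\lambda$-th moment of the round's likelihood ratio is at most
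$$p_0n\sum_{i\ge0}\psi(1-p_0s,\ 1-p_0s')^i.\tag{12}$$

Lemma 3.2 preserves $s,s'$ and does not decrease $n$, so corner rules suffice. Quantity (12) is at most $M$ exactly when
$$p_0n+M\psi(1-p_0s,\ 1-p_0s')\le M.$$
Since $\psi=\sup_c\psi_c$, (3) shows that this holds for all $\pi$ exactly when (11) holds for all $c$. Thus $\widetilde M_\lambda$ is the supremum of (12). Conditioning round by round bounds the full moment by $\widetilde M_\lambda^T$.

For the lower bound, approximate a corner rule by the finite rules of Lemma 4.3. By Fatou's lemma, the lower limit of the moments of the pair (cell, number of trials) is at least (12). Using one such rule in every round raises its moment to the power $T$. The coupling in Lemma 4.4 also preserves the trial counts. Letting $\gamma\to0$ and applying Fatou's lemma on the countable outcome space completes the proof. ∎

## 6 Numerical Evaluation

We compare accountants at the validation settings of [2], where $\beta=-1$. The numbers are evaluations of the formulas above. No training experiments are involved.

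### 6.1 Overall Comparison

Take regime (b) with $q$ fixed and $\rho=0$. Each accountant then charges a multiple of the DPSGD cost $\nu^2$.

- Claim (1) charges the multiple $1$.
- Budgeting for every trial at the lowest acceptance rate charges $1/p_0$.
- Huang and Xie [3] inflate the sampling rate by a ratio of Gaussian tails. For the DPSUR test the corresponding ratio is $\kappa$. Using the rate $\min\{\kappa q,1\}$ charges $\min\{\kappa,1/q\}^2$.

The exact multiple follows from (10) and the identity $\mathbb E(Z^2-z^2)_+=2[z\Phi'(z)+(1-z^2)\Phi(-z)]$ for $z\ge0$.

| $\sigma_v$ | $\kappa$ | Claimed in [2] | **Exact, $\Lambda(\kappa)$** | Every trial | Inflated rate ($q\le1/\kappa$) |
|---|---|---|---|---|---|
| 1.3 | 2.26 | 1 | **1.46** | 4.5 | 5.1 |
| 1.1 | 2.75 | 1 | **1.58** | 5.5 | 7.6 |
| 1.0 | 3.15 | 1 | **1.68** | 6.3 | 9.9 |
| 0.8 | 4.73 | 1 | **1.98** | 9.5 | 22.4 |

Rate inflation alone overcharges DPSUR when $q<\Lambda^{-1/2}$. It undercharges when $q>\Lambda^{-1/2}$, because it does not account for the change in the noise.

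### 6.2 Impact on the Stated Guarantee

**The $(\epsilon,\delta)$ claim fails.** In the setting above, take $\sigma_v=1.1$ and $\nu=2/3$. Then $R_{train}(8)\to16/9$ and $R_{valid}(8)\to0$. At $\delta=10^{-5}$, formula (2) tends to $2.992$ to three decimals, so it claims $(3,10^{-5})$-DP for large $T$. However, $\Lambda>25/16$, so $\mu>5/6$. Since $\delta_\mu$ increases with $\mu$,
$$\lim_T\delta_T^*(3)>\delta_{5/6}(3)\approx1.35\times10^{-4}.$$

**The Rényi claim fails for a linear loss.** Take $T=1$ and $\mathcal L(w,x)=xw$ on $\mathbb R$. Let all records of $D$ be $0$, and let $x_1\to+\infty$. Under $D$ the acceptance probability is constant. Under $D'$ it converges to a multiple of $1+\chi\mathbf 1_{Z>0}$, where
$$\chi=\frac{r(p_1-p_0)}{(1-r)\Phi(\beta/(2\sigma_v))+rp_0}.$$
Put $t_k=\mathbb E[X^k\mathbf 1_{Z>0}]/\mathbb EX^k$. This is strictly increasing in $k$, because $X$ is strictly increasing in $Z$. By dominated convergence and Jensen's inequality, the limiting Rényi divergence is at least
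$$R_{train}(\alpha)+\frac\alpha{\alpha-1}\ln\frac{1+\chi t_\alpha}{1+\chi t_1}.$$
The second term is of order $r$, while $R_{valid}(\alpha)=O(r^2)$. So (1) fails for all small $r$, whatever the other parameters are.

The CIFAR-10 setting of [2, Section 6.3] has $q=8192/50000$, $r=128/50000$, $\sigma_t=5.67$ and $\sigma_v=1.1$. At $\alpha=2$, the second term is about $5.8\times10^{-5}$, against $R_{valid}(2)\approx8.4\times10^{-6}$.

**At large orders the exact bound is smaller.** Both $A/s$ and $A'/s'$ lie in $[1/\kappa,\kappa]$. Hence $M_\lambda\le\kappa^{|\lambda|+|1-\lambda|}\mathbb EX^\lambda$, and
$$R_T^*(\alpha)\le R_{train}(\alpha)+T\,\frac{2\alpha-1}{\alpha-1}\ln\kappa.$$
The added term stays bounded as $\alpha\to\infty$, whereas $R_{valid}(\alpha)\sim T\alpha/(2\sigma_v^2)$.

## 7 Related Work

**Selective release.** Fu et al. [2, Theorem 4.1] prove that truncating a Gaussian to a half-line preserves its RDP bound. Related truncation results appear in [10, 11]. That theorem is correct, but it concerns a fixed query value, whereas DPSUR redraws the batches and the candidate in each trial.

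The closest work is that of Huang and Xie [3]. They identify the changed sampling probability, bound it, and design a different algorithm, DPSR-CG. We determine the privacy loss of DPSUR itself, with matching lower bounds, and make no claim about DPSR-CG. Wang et al. [7] audit a DPSUR implementation and find leakage from batch normalization. Our lower bounds hold with that leak removed.

**Private selection.** Liu and Talwar [12] and Papernot and Steinke [13] analyze repeating a private algorithm until its output passes a threshold. Cohen and Lyu [14] charge only for outputs that hit a target, and Awan and Rao [15] study the running time of rejection samplers. These results cover general base mechanisms. Our formulas use the specific constraint $K$ and are exact.

**Last-iterate lower bounds.** Annamalai [8] and Steinke et al. [9] encode the trajectory of DPSGD in its final model. Lemma 4.4 adapts this idea.

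**Privacy accounting.** Dong, Durfee and Rogers [16] describe optimal adaptive composition of bounded-range mechanisms by a recursion, and $\mathcal S^T$ is a recursion of that kind. Gaussian limits of composition were developed in [4]. The smoothing argument in Theorem 5.2 follows the proof of central limit theorems under sublinear expectations [17]. Threshold weights, as in Corollary 5.3, are the known extremizers of a mean under bounded selection probabilities [18].

## 8 Conclusion

We determined the worst-case privacy of DPSUR exactly, under both RDP and $(\epsilon,\delta)$-DP. Hidden rejections do consume privacy. In long runs with large noise, however, their effect on the training cost is only logarithmic in the selectivity $\kappa$ of the test. Any stronger guarantee must restrict the instances or change the algorithm. Exact bounds for convex losses and an error analysis for numerically iterating (6) remain open.
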